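# A complexity dichotomy at the global uniqueness threshold for amplified Lyapunov and Stein complementarity problems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fix a rational matrix $A$ whose Lyapunov or Stein transformation has the **P**-property. We consider the semidefinite linear complementarity problems of the matrices $A\otimes I_m$, with $m$ and the constant term $Q$, $\|Q\|\le1$, as input. Let $\mathcal G$ be the set of real matrices for which all these problems are uniquely solvable. If $A$ lies in the closure of $\mathcal G$, an $\varepsilon$-solution can be found in time polynomial in the input length and $1/\varepsilon$. For every other $A$, this task is PPAD-complete. In the interior of $\mathcal G$, the $\mathbf P_2$-property holds for all $m$, and the running time is polynomial in $\log(1/\varepsilon)$. For Lyapunov transformations the dividing line is monotonicity. For Stein transformations it is not: the interior of $\mathcal G$ contains nonmonotone examples. For $\theta$ times the nilpotent $2\times2$ Jordan block, the Stein threshold is $\theta=\sqrt2$.

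## 1. INTRODUCTION

Let $\mathcal S^n$ be the space of real symmetric $n\times n$ matrices. For a linear transformation $L$ on $\mathcal S^n$ and $Q\in\mathcal S^n$, the *semidefinite linear complementarity problem* SDLCP$(L,Q)$ asks for $X$ with
$$X\succeq0,\qquad Y:=L(X)+Q\succeq0,\qquad \langle X,Y\rangle=0 .$$
Following [12], [13], we say that $L$

(a) is *monotone* (*strictly monotone*) if $\langle L(X),X\rangle\ge0$ ($>0$) for $X\ne0$;

(b) has the **GUS**-*property* if SDLCP$(L,Q)$ has exactly one solution for each $Q$;

(c) has the **P**-*property* if $XL(X)=L(X)X\preceq0$ forces $X=0$;

(d) has the $\mathbf P_2$-*property* if $X,Y\succeq0$ and $(X-Y)L(X-Y)(X+Y)\preceq0$ force $X=Y$.

These notions form a chain,
$$\text{strict monotonicity}\Rightarrow\mathbf P_2\Rightarrow\mathbf{GUS}\Rightarrow\mathbf P. \tag{1}$$
The basic examples are the Lyapunov, Stein and two-sided multiplication transformations
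$$L_A(X)=AX+XA^T,\qquad S_A(X)=X-AXA^T,\qquad M_A(X)=AXA^T .$$
Gowda, Song and Ravindran [13] proved that (1) can be reversed for $L_A$ and $S_A$ when $A$ is normal. For nonnormal $A$ the properties separate. We ask which link of (1) decides whether the problem can be solved efficiently.

Monotone problems belong to convex optimization [17], while general ones contain Nash equilibrium problems [16]. Between these extremes, Chua and Yi [4] analyze a continuation method under a uniform nonsingularity condition. Already for **P**-matrices in the standard LCP, the running time bounds of such path-following methods involve a condition measure that uniqueness does not control; see [1] and, for recent work on the handicap, [7].

To give a single $d\times d$ matrix $A$ a complexity, we use its *amplifications*. If $L$ is $L_A$ or $S_A$, let $L_m$ be the transformation of the same type for $A\otimes I_m$. It is given by the same formula, with the entries of $X$ replaced by $m\times m$ blocks. For each of the two types, put
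$$\mathcal G:=\{A\in R^{d\times d}:\ L_m\text{ has the }\mathbf{GUS}\text{-property for every }m\}.$$
Our results concern a fixed rational $A$ for which $L$ has the **P**-property, and normalized data $\|Q\|\le1$.

First, we show that *if $A$ is in the closure of $\mathcal G$, then $\varepsilon$-solutions of SDLCP$(L_m,Q)$ can be found in time polynomial in the input length and $1/\varepsilon$; in the interior of $\mathcal G$, the dependence on $1/\varepsilon$ is logarithmic* (Theorem 4). No condition measure is assumed to be bounded. The main point is that uniqueness itself forces a polynomial bound on the inverses of all Newton matrices (Theorem 3).

Second, we show that *for every $A$ outside the closure of $\mathcal G$, the problem is PPAD-complete, even when $1/\varepsilon$ is written in unary* (Theorem 5). Thus, unless PPAD has polynomial algorithms, the thresholds of uniqueness and tractability coincide. The statement is modeled on the theorems of Weitz [21] and Sly [20] for the hard-core model, although the proofs are unrelated.

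Third, we compare this threshold with monotonicity. For $L_A$ they agree. For $S_A$ they agree on multiples of the nilpotent $2\times2$ Jordan block (Theorem 13), but *in high dimension the interior of $\mathcal G$ contains matrices with $S_A$ nonmonotone* (Theorem 14). Theorem 13 also gives a negative answer to the closing question of [13] on orthogonal congruences.

## 2. PRELIMINARIES

We write $\langle X,Y\rangle=\operatorname{trace}(X^*Y)$, and $\|X\|$ for the Frobenius norm. For a transformation, $\|L\|$ is the induced norm. The operator norm, spectral radius and numerical radius of a matrix are $\|A\|_{op}$, $\rho(A)$ and $w(A)$. Constants, including those in $O(\cdot)$, depend only on $A$.

For invertible $R$, we call $M_{R^T}LM_R$ *congruent* to $L$. Congruence preserves the **GUS**-property. If $V$ has orthonormal columns, the *restriction* of $L$ is
$$L_V(W):=V^TL(VWV^T)V .$$
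Restrictions are the principal subtransformations, in the sense of [13], of orthogonal congruences of $L$. We use the following known facts.

(F1) $L_A$ has the **P**-property if and only if $A$ is positive stable. It has the **GUS**-property if and only if $A$ is also positive semidefinite [12]. $S_A$ has the **P**-property if and only if $\rho(A)<1$ [11]. The **P**-property implies solvability for all $Q$ [12].

(F2) The real eigenvalues of a transformation with the **P**-property are positive (Theorem 1 of [13]).

(F3) $L$ has the $\mathbf P_2$-property if and only if all restrictions of all its congruences have the **GUS**-property (Theorem 5 of [13]).

Write $Z=Z_+-Z_-$ for the decomposition into positive and negative parts. An *$\varepsilon$-solution* of SDLCP$(L,Q)$ is a matrix $Z$ with
$$\|L(Z_+)+Q-Z_-\|\le\varepsilon .$$
Then $Z_+$ is an exact solution for a constant term within $\varepsilon$ of $Q$. If $X,Y\succeq0$ and $Z=X-Y$, then $Z_+-X=Z_--Y$, and expanding the inner product of these two equal matrices gives
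$$\|Z_+-X\|^2\le\langle X,Y\rangle. \tag{2}$$

The problem SOLVE$(L)$ has as input $m$, a rational $Q\in\mathcal S^{dm}$ with $\|Q\|\le1$, and an integer $1/\varepsilon$ in unary. The output is a rational $\varepsilon$-solution of SDLCP$(L_m,Q)$.

Under the **P**-property,
$$L_A^{-1}=\int_0^\infty M_{e^{-tA}}\,dt,\qquad S_A^{-1}=\sum_{k\ge0}M_{A^k}. \tag{3}$$
Each $M_B$ preserves the semidefinite cone. Keeping only small $t$, or $k=0$, we obtain $\delta>0$, independent of $m$, with
$$\langle Y,L_m^{-1}(Y)\rangle\ge\delta\|Y\|^2\qquad(Y\succeq0). \tag{4}$$
The norms of $L_m$ and $L_m^{-1}$ are also independent of $m$, up to a constant. Since a solution satisfies $\langle Y,L_m^{-1}(Y-Q)\rangle=0$, it follows that $\|X\|+\|Y\|=O(\|Q\|)$.

## 3. UNIQUENESS AND POLYNOMIAL TIME

Until Theorem 4, we consider the Stein transformation of a real matrix $A$ with $\rho(A)<1$. The relevant condition is
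$$\det(S_{A\otimes I_m}+M_G)\ge0\quad\text{for all }m\text{ and all }G\succ0. \tag{D}$$

A *compression* of $A$ is a matrix $V^T(A\otimes I_m)V$ with $V^TV=I$. Compressions, direct sums and convex combinations of compressions are again compressions.

For a subspace $\mathcal T\subseteq\mathcal S^n$, let $\det_{\mathcal T}$ denote the principal minor on $\mathcal T$. Suppose that positive definite transformations $P_t$ leave $\mathcal T$ invariant, converge on $\mathcal T$ to $P$, and have least eigenvalue on $\mathcal T^\perp$ tending to infinity. Then
$$\det(L+P_t)\big/\det\nolimits_{\mathcal T^\perp}P_t\ \longrightarrow\ \det\nolimits_{\mathcal T}(L+P). \tag{5}$$

**LEMMA 1.** *If $A$ is in the closure of $\mathcal G$, then (D) holds. If (D) holds and $B$ is a compression of $A$, then $\det(S_B+M_G)\ge0$ for all $G\succ0$, and $|x^TBx|\le\|x\|^2$ for all real $x$.*

*Proof.* If $L$ has the **GUS**-property, then $L+M_G$ is congruent to $\widehat L+I$, where $\widehat L$ is congruent to $L$. By (F2), its determinant is positive. Since (D) is a closed condition, the first claim follows. For the second, apply (5) to $M_{G\oplus tI}$. The last inequality is the case of $1\times1$ compressions, with $G\to0$. $\square$

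Put
$$c:=\frac{\operatorname{trace}A}{d},\qquad A_\tau:=(1-\tau)A+\tau cI\quad(0\le\tau\le1).$$
Then $|c|\le\rho(A)$ and $\rho(A_\tau)\le\rho(A)$.

**LEMMA 2.** *If $A$ is not normal, there is $\varrho\in(0,1)$ with the following property. If $B$ is a compression of $A_\tau$, $k\ge1$, and $E$ is real with $\|E\|_{op}\le\tau\varrho$, then $(B\oplus cI_k)+E$ is a compression of $A$.*

*Proof.* The point $c$ is interior to the numerical range of $A$. Otherwise some $e^{i\phi}(A-cI)$ would have a positive semidefinite Hermitian part. This part has trace zero, so it would vanish, and $A$ would be normal.

Let the numerical range contain the closed disk of radius $2\varrho$ about $c$. If $z=x^*Ax$ with $\|x\|=1$, then the real $2\times2$ form of $z$ is a compression of $A$. Hence so is every real normal matrix with spectrum in this disk. For $\|F\|_{op}\le\varrho$, the matrix $cI+F$ is the average of two such matrices, namely $cI+F\pm F^T$.

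Finally, $B=(1-\tau)B'+\tau cI$ with $B'$ a compression of $A$, and
$$(B\oplus cI)+E=(1-\tau)(B'\oplus cI)+\tau(cI+E/\tau).\qquad\square$$

**THEOREM 3.** *Suppose $\rho(A)<1$ and (D) holds. Let $0<\tau\le1$ and let $B$ be an $n\times n$ compression of $A_\tau$. Then $S_B+M_G$ is invertible for every $G\succ0$, and*
$$\|(S_B+M_G)^{-1}\|=O(n\tau^{-4}).$$

*Proof.* If $A$ is normal, then $\|B\|_{op}\le\rho(A)$ and the claim follows from strict monotonicity. So let $A$ be nonnormal. The matrix $B$ is also a compression of $A$.

It suffices to prove the bound wherever $R:=(S_B+M_G)^{-1}$ exists. Indeed, the set of such $G$ is then open, closed and nonempty in the connected set $\{G\succ0\}$.

Put $N:=(I-cB)^{-1}$. By Lemma 1, $N$ is bounded and uniformly positive definite, so $\|L_N^{-1}\|=O(1)$. We will use the identity $N=I+cBN$.

The idea is to feed one matrix element of $R$ back into the system through three additional coordinates. Take $u,v\in R^n$ of length $s:=\tau\varrho/2$. Let $e=(1,0,1)^T$ and $f=(0,1,1)^T$, and put
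$$\mathbf B=\begin{bmatrix}B&vf^T\\ eu^T&cI_3\end{bmatrix},\qquad \mathbf X=\begin{bmatrix}W&H^T\\H&U\end{bmatrix},\qquad \mathbf L=S_{\mathbf B}+M_{G\oplus0}.$$
By Lemma 2, $\mathbf B$ is a compression of $A$. The upper left, lower left and lower right blocks of $\mathbf B\mathbf X\mathbf B^T$ are
$$\begin{aligned}
&BWB^T+BH^Tfv^T+vf^THB^T+(f^TUf)vv^T,\\
&eu^TWB^T+cHB^T+(u^TH^Tf)ev^T+cUfv^T,\\
&(u^TWu)ee^T+c\,e(Hu)^T+c\,(Hu)e^T+c^2U .
\end{aligned}$$

Let $\mathcal T_0$ consist of the $\mathbf X$ whose last row and column vanish. Let $y=(1,\pm1,0)^T$. Let $\mathcal T_1$ be spanned by $\mathcal T_0$ and the matrix $\mathbf X_y$ with $W=0$, $H=0$ and $U=ye_3^T+e_3y^T$.

Choose $G_t\in\mathcal S^3$ with eigenvalues $t^{-3},t^{-1},t^2$ on $y$, $(1,\mp1,0)^T$, $e_3$, respectively. Lemma 1 and (5), applied to $M_{G\oplus G_t}$, give
$$\det\nolimits_{\mathcal T_1}\mathbf L\ge0 .$$

We now seek $\mathbf X\in\mathbf X_y+\mathcal T_0$ with $\mathbf L(\mathbf X)\perp\mathcal T_0$. Write $h_1^T,h_2^T$ for the first two rows of $H$. The equations are
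$$\begin{aligned}
(1-c^2)U_{22}&=0,\\
(I-cB)h_2&=c(U_{22}+y_2)v,\\
(1-c^2)U_{12}&=c\,u^Th_2,\\
(S_B+M_G)W&=Bh_2v^T+vh_2^TB^T+(U_{22}+2y_2)vv^T,\\
(I-cB)h_1&=BWu+\big(u^Th_2+c(U_{12}+y_1)\big)v,\\
(1-c^2)U_{11}&=u^TWu+2c\,u^Th_1 .
\end{aligned}$$
This system is triangular. Hence
$$\det\nolimits_{\mathcal T_0}\mathbf L=(1-c^2)^3\det(I-cB)^2\det(S_B+M_G)>0,$$
and its solution satisfies
$$h_2=cy_2Nv,\qquad W=y_2RL_N(vv^T),\qquad h_1=NBWu+O(s).$$

The Schur complement $\det_{\mathcal T_1}\mathbf L/\det_{\mathcal T_0}\mathbf L$ equals $\langle\mathbf X_y,\mathbf L(\mathbf X)\rangle/\|\mathbf X_y\|^2$. Therefore
$$\begin{aligned}
0&\le y_1\big[(1-c^2)y_1-u^TWu-c\,u^Th_1\big]+y_2\big[(1-c^2)y_2-c\,u^Th_2\big]\\
&=2(1-c^2)-u^TNWu+O(s^2)\\
&=2(1-c^2)\mp\tfrac12\langle uu^T,L_NRL_N(vv^T)\rangle+O(s^2).
\end{aligned}$$
The error term does not involve $R$, and both signs are allowed. So for unit vectors $u,v$ we have $|\langle uu^T,L_NRL_N(vv^T)\rangle|=O(\tau^{-4})$.

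By the spectral theorem, $|\langle X,L_NRL_N(X')\rangle|$ is at most $O(\tau^{-4})$ times the product of the trace norms of $X$ and $X'$. This gives $\|L_NRL_N\|=O(n\tau^{-4})$, and the same bound for $R$. $\square$

**THEOREM 4.** *Let $A$ be rational, and let $L=L_A$ or $L=S_A$ have the **P**-property.*

*(a) If $A$ is in the closure of $\mathcal G$, then SOLVE$(L)$ has a polynomial time algorithm.*

*(b) If $A$ is in the interior of $\mathcal G$, then the algorithm is polynomial even with $1/\varepsilon$ in binary. Moreover, every $L_m$ has the $\mathbf P_2$-property, and the solution is Lipschitz in $Q$ with constant $O(m)$.*

*For a real $A$ with $\rho(A)<1$, condition (D) implies $A_\tau\in\mathcal G$ for $0<\tau\le1$. Hence (D) is equivalent to membership in the closure of $\mathcal G$.*

*Proof.* Consider first $S_A$. Assume (D), let $B$ be as in Theorem 3, and put $b=\max(1,\|B\|_{op}^2)$. We use the standard smoothing of the normal map (compare [1], [3], [4]):
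$$\pi_\mu(Z)=\tfrac12\big(Z+(Z^2+4\mu^2I)^{1/2}\big),\qquad F_\mu(Z)=Z-B\pi_\mu(Z)B^T+Q .$$
Note that $F_0(Z)=S_B(Z_+)+Q-Z_-$.

For $\mu>0$ and $X=\pi_\mu(Z)$ we have $Z=X-\mu^2X^{-1}$. So $\pi_\mu'(Z)=(I+M_G)^{-1}$ with $G=\mu X^{-1}$, and
$$F_\mu'(Z)^{-1}=I+M_B(S_B+M_G)^{-1}.$$
By Theorem 3, this has norm at most $\Lambda=O(n\tau^{-4})$. By Hadamard's global inverse function theorem, $F_\mu$ is a bijection with a $\Lambda$-Lipschitz inverse. Since $\|F_\mu-F_\nu\|\le b\sqrt n\,|\mu-\nu|$ everywhere, the same is true of $F_0$.

Thus $S_B$ has the **GUS**-property, with Lipschitz constant $\Lambda$. In particular $A_\tau\in\mathcal G$. Every restriction of a congruence of $S_{A_\tau\otimes I_m}$ is congruent to such an $S_B$, so (F3) gives the $\mathbf P_2$-property.

Next we describe the algorithm. Let $T=(Z^2+4\mu^2I)^{1/2}$, so that $T\succeq2\mu I$ and $\|T'\|\le1$. Differentiating $T^2=Z^2+4\mu^2I$ twice gives $\|T''\|\le1/\mu$. Hence $\|F_\mu''\|\le b/(2\mu)$.

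Put $H_\mu=F_\mu-\mu F_1(0)$ and $\sigma=1/(b\Lambda^2)$. Then $H_1(0)=0$ and $\|H_\mu-H_\nu\|\le3b\sqrt n\,|\mu-\nu|$. Starting from $Z=0$ and $\mu=1$, we maintain $\|H_\mu(Z)\|\le\sigma\mu$ as follows.

- A Newton step lowers the residual to at most $\sigma\mu/4$.
- We round so that the residual is at most $\sigma\mu/2$.
- We multiply $\mu$ by $1-\sigma/(12b\sqrt n)$, which preserves the invariant.

After $O(\Lambda^2\sqrt n\log(2n/\varepsilon))$ steps, $Z$ is an $\varepsilon$-solution. The iterates are polynomially bounded because the inverses are Lipschitz. So $O(\log(2n\Lambda/\varepsilon))$ digits suffice.

If $A$ is interior to $\mathcal G$, then $A=A'_\tau$ for some $A'\in\mathcal G$ and a fixed $\tau>0$. This proves (b).

For (a), compute an $\varepsilon/2$-solution for $A_\tau\otimes I_m$. Its norm is $O(1)$, uniformly in $\tau\in[0,1]$, by the bound following (4). It is therefore an $\varepsilon$-solution for $A\otimes I_m$ when $\tau$ is a small constant multiple of $\varepsilon$.

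Now consider $L_A$. By (F1), $A$ is positive semidefinite in case (a) and positive definite in case (b). The function $\langle Y,L_m^{-1}(Y-Q)\rangle$ is then convex. Its minimum is $0$ on the convex set
$$\{Y\succeq0:\ L_m^{-1}(Y-Q)\succeq0,\ \|Y\|\le C\sqrt m\},$$
which contains a unit ball about a constant multiple of $I$ if the constant $C$ is large. The ellipsoid method [14] and (2) give an $\varepsilon$-solution, in polynomial time with $1/\varepsilon$ in binary. The remaining claims in (b) follow from strict monotonicity and (1). $\square$

## 4. NONUNIQUENESS AND PPAD-COMPLETENESS

**THEOREM 5.** *Let $A$ be rational, and let $L=L_A$ or $L=S_A$ have the **P**-property. If $A$ is not in the closure of $\mathcal G$, then SOLVE$(L)$ is PPAD-complete.*

By (F1) and Theorem 4, the hypothesis means that $A$ is not positive semidefinite in the Lyapunov case, and that (D) fails in the Stein case. We first turn this failure into a pole of a rational function. The pole supplies an exponential gain, with which we simulate an arbitrary bimatrix game.

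Let $s$ be the size of the game. A quantity is *moderate* if it is polynomially bounded in $s$. It is *small* if it can be made less than the reciprocal of any prescribed moderate number.

We consider instances $(L,Q,\varepsilon)$ in which the order, $\|L\|$, $\|Q\|$ and $1/\varepsilon$ are moderate. One family of transformations *reduces* to another if each instance of the first can be converted into an instance of the second, whose approximate solutions yield $\varepsilon$-solutions of the first. Both conversions must take polynomial time.

The number of reductions used will depend only on $A$. They involve arithmetic, fixed algebraic constants, square roots, and inverses of moderate norm. All of these can be evaluated with small error, and such errors only add to the residual.

Orthogonal congruences and positive scalings are reductions. If $\|L\|$ and $\|L^{-1}\|$ are moderate, then $L$ and $L^{-1}$ reduce to each other, by replacing $(Z,Q)$ with $(-Z,-L^{-1}(Q))$.

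**LEMMA 6.** *Suppose that $K\succ0$ commutes with $VV^T$, that $\|K\|$, $\|K^{-1}\|$ and $1/\delta$ are moderate, and that*
$$\langle KX,L(X)\rangle\ge\delta\|X\|^2 \tag{6}$$
*for all $X\succeq0$. Then $L_V$ reduces to $L$.*

*Proof.* Use a basis extending $V$. Let $X,Y$ be the two parts of an approximate solution of SDLCP$(L,Q\oplus\gamma I)$. Since $YX=0$,
$$0=\langle KX,Y\rangle\ge\delta\|X\|^2-\|K\|(\|Q\|+1)\|X\|+\gamma\lambda_{\min}(K)\operatorname{trace}X_{22}.$$
Thus $\|X\|$ and $\|Y_{12}\|$ have moderate bounds independent of $\gamma$. For a suitable moderate $\gamma$, the block $X_{22}$ is small, and hence so is $X_{12}$.

It follows that $Y_{11}-L_V(X_{11})-Q$ is small. So is $\langle X_{11},Y_{11}\rangle=-\langle X_{12},Y_{12}\rangle$. By (2), $X_{11}-Y_{11}$ is the required approximate solution. $\square$

Call $K$ a *weight* for $L$ if it is as in Lemma 6 and (6) holds for all symmetric $X$. In that case $\|L^{-1}\|$ is moderate. Also $K$ is a weight for $L^{-1}$, because $\langle KX,Y\rangle=\langle KY,X\rangle$. Finally, $V^TKV$ is a weight for $L_V$ whenever $K$ commutes with $VV^T$.

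Our weights will come from a splitting of the space into layers $0,\dots,N$, with $N=O(\log s)$. We take $K=\operatorname{diag}(\kappa^{2i}I)$ for a constant $\kappa<1$. Write $X'=K^{1/2}X$ and $T'=K^{1/2}TK^{-1/2}$. Then
$$\langle KX,TXU^T\rangle=\langle X',T'X'U^T\rangle,\qquad \|T'\|_{op}\le\frac{\kappa}{1-\kappa}\|T\|_{op}, \tag{7}$$
where the inequality holds if $T$ is strictly block lower triangular.

**LEMMA 7.** *Let $\alpha,\beta,\alpha'$ be positive constants, let $\Phi$ be a sum of maps $M_D$ with $\|\Phi\|$ moderate, and put*
$$T(X)=\begin{bmatrix}\alpha X_{11}&\beta X_{12}\\ \beta X_{21}&\alpha'X_{22}\pm\Phi(X_{11})\end{bmatrix}. \tag{8}$$
*There is $\theta>0$, depending only on $\alpha,\beta,\alpha'$ and the sign, such that $I+\theta\Phi$ reduces to any $\widetilde T$ for which $\|\widetilde T-T\|$ is small.*

*Proof.* The inverse of $T$ has the same form with the opposite sign, so we may assume that the sign is $+$. Then $T$ and $\widetilde T$ satisfy (6) for $X\succeq0$, with $K=I$ and a constant $\delta$.

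Apply Lemma 6 to $\widetilde T$ with $V=2^{-1/2}[I\ \ I]^T$. The restriction is close to $T_V=\frac14(\alpha+2\beta+\alpha')I+\frac14\Phi$. By (6), its approximate solutions have moderate norm, so they are also approximate solutions for $T_V$. $\square$

We now bring in $A$. Take the real form of a complex Schur decomposition of $A$. It is orthogonally similar to $A\otimes I_2$, and it is block lower triangular with normal $2\times2$ diagonal blocks. We replace $A$ by this matrix. The hypothesis is unaffected, by Lemma 1 in the Stein case.

Let $A^{(k)}$ be the $k$-th block subdiagonal, $0\le k<d$, and put
$$A(\zeta)=\sum_k\zeta^kA^{(k)},\qquad A(S)=\sum_kA^{(k)}\otimes S^k .$$
Then $A(1)=A$, the matrix $A(0)$ is normal with the same spectrum as $A$, and $A(\zeta)$ is unitarily similar to $A(|\zeta|)$.

**LEMMA 8.** *The Lyapunov, respectively Stein, transformations of the matrices $A(S)$ with $\|S\|_{op}\le1$ reduce to the family $\{L_m\}$.*

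*Proof.* Egerváry's dilation [6] gives an explicit orthogonal $U$ and an isometry $V_0$ with $V_0^TU^kV_0=S^k$ for $k<d$. Conjugation by $\operatorname{diag}(I_2\otimes U^i)$ shows that $A(U)$ is orthogonally similar to $A\otimes I$.

Each power of $A(\zeta)$ has degree less than $d$ in $\zeta$. So with $V=I\otimes V_0$ we have $V^TA(U)^pV=A(S)^p$ for all $p$. By (3), the inverse of the transformation of $A(S)$ is the restriction of the inverse of that of $A(U)$. Now use (4) and Lemma 6 with $K=I$. $\square$

Define a transformation on all complex matrices by
$$\ell^0(\zeta,\omega)X=A(\zeta)X+XA(\omega)^T\quad\text{or}\quad \ell^0(\zeta,\omega)X=X-A(\zeta)XA(\omega)^T,$$
according to the type of $L$. A *kernel* is a function obtained from an amplification of $\ell^0$ by finitely many inversions and restrictions with constant real $V$.

Call a transformation $T$ *accretive* if $\operatorname{Re}\langle X,T(X)\rangle>0$ for all $X\ne0$. Amplification, inversion and restriction preserve this property, and $\ell^0(0,0)$ has it. So kernels are rational and regular at the origin. They also satisfy $(\ell(\zeta,\omega)X)^T=\ell(\omega,\zeta)X^T$.

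**LEMMA 9.** *There are $0<t<r<1$, a kernel $\ell$, and real unit vectors $u,v$ such that*

*(i) $\ell^0(0,\omega)$ is accretive for $|\omega|\le r$;*

*(ii) $\phi(z):=\langle vv^T,\ell(z,z)uu^T\rangle$ has a pole at $t$.*

*Proof.* Rank-one matrices span $\mathcal S^n$. So for (ii) it suffices that $\ell(z,z)$, acting on symmetric matrices, have a pole at $t$. Diagonalizing $A(0)$ shows that $\ell^0(0,\omega)$ is accretive if $A(|\omega|)$ is positive semidefinite (Lyapunov case), or if $w(A(|\omega|))\le1$ (Stein case).

In the Lyapunov case, let $t\in(0,1)$ be the first parameter at which $x^TA(t)x=0$ for some unit vector $x$. Then (i) holds for $r$ slightly larger than $t$. The restriction of $\ell^0$ to $x$ vanishes at $(t,t)$, so its inverse has a pole.

In the Stein case, suppose that $w(A(t))=1$ for some $t<1$, and take the first such $t$. Again (i) holds for some $r>t$. Some $2\times2$ compression of $A(t)$ is a rotation. The corresponding restricted kernel annihilates $I_2$ at $(t,t)$, so its inverse has a pole.

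There remains the Stein case with $w(A(t))<1$ for all $t<1$. Here (i) holds for every $r<1$. Amplify $\ell^0$, and choose $G\succ0$, so that $\det(\ell^0(z,z)+M_G)$ on $\mathcal S^n$ is negative at $z=1$. It is positive at $z=0$. Hence there are $t_1\in(0,1)$ and a symmetric $X\ne0$ with
$$Y:=\ell^0(t_1,t_1)X=-GXG .$$

Diagonalize $G^{1/2}XG^{1/2}$ to write $X=P\Lambda P^T$ and $Y=-P^{-T}\Lambda P^{-1}$ with $\Lambda$ diagonal. Factor $P=O_1R_1=O_2R_2$, where $O_1,O_2$ are orthogonal, $R_1$ is upper triangular and $R_2$ is lower triangular.

Use the columns $p_i$ of $O_1$ as a basis for rows and the columns $q_j$ of $O_2$ as a basis for columns. In these bases $X$ is upper triangular and $Y$ is lower triangular. Moreover $y_{ii}=-d_ix_{ii}$, where $d_i=((R_1)_{ii}(R_2)_{ii})^{-2}>0$.

Thus the principal submatrix of $\ell^0(t_1,t_1)$ indexed by $\{(i,j):i\le j\}$ becomes singular when $d_i$ is added to its diagonal entry at each index $(i,i)$. Expanding this determinant in the $d_i$, we find a nonpositive principal minor indexed by a set
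$$\Gamma=\{(i,j):i<j\}\cup\{(i,i):i\in J\}.$$
The same minor of $\ell^0(0,0)$ is positive, so it vanishes at some $t\in(0,t_1]$. We obtain a new $X\ne0$, supported on $\Gamma$, for which $Y=\ell^0(t,t)X$ vanishes on $\Gamma$.

Double the amplification and pass to the symmetric matrices
$$\begin{bmatrix}0&X\\X^T&0\end{bmatrix},\qquad\begin{bmatrix}0&Y\\Y^T&0\end{bmatrix}.$$
For $i=1,\dots,n$, delete the basis vectors $(p_i,0)$ and $(0,q_i)$. Do so in this order if $i\in J$, and in the opposite order otherwise. At the moment of its deletion, each vector is a null vector of what remains of one of the two matrices.

Suppose that no kernel has a pole at $t$. Then every $\ell(t,t)$ is invertible on symmetric matrices. We claim that at each stage some $\ell(t,t)$ maps the first remaining matrix to the second, and that both are nonzero. To delete a null vector of the first matrix, restrict $\ell$. To delete a null vector of the second, invert, restrict and invert again. In each case one of the two matrices stays nonzero, and invertibility gives the same for the other.

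When only one basis vector remains, one of the two matrices is zero. This contradiction completes the proof. $\square$

We take $r$ rational. By the Tarski–Seidenberg theorem, the other data in Lemma 9 may be taken algebraic.

**LEMMA 10.** *For each constant $C$, the family $\{I+M_D:\|D\|_{op}\le C\}$ reduces to $\{L_m\}$.*

*Proof.* Replace $(\zeta,\omega)$ by $(r\zeta,r\omega)$ in all kernels. Then (i) holds for $|\omega|\le1$, and $\phi$ has a pole at some $t\in(0,1)$.

Let $\ell=\sum\ell_{jk}\zeta^j\omega^k$ be the Taylor expansion. Since $\ell(0,\omega)$ is regular on the closed unit disk, the coefficients $\ell_{0k}$ are bounded. By symmetry, so are the $\ell_{j0}$.

Let $S$ be a strictly block lower triangular contraction with layers $0,\dots,N$, where $N=O(\log s)$. Define
$$\ell[S](X\otimes W)=\sum_{j,k}\ell_{jk}(X)\otimes S^jW(S^k)^T .$$
This substitution commutes with inversion and with restriction by $V\otimes I$. The transformation $\ell^0[S]$ is that of $A(rS)$, so it and its amplifications reduce to $\{L_m\}$ by Lemma 8.

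We claim that $K=I\otimes\operatorname{diag}(\kappa^{2i}I)$ is a weight for $\ell^0[S]$ when $\kappa$ is a small constant. By (7), $\langle KX,\ell^0[S]X\rangle$ differs by $O(\kappa)\|X'\|^2$ from the quadratic form, at $X'$, of the transformation obtained by substituting $0$ for $\zeta$ and $S$ for $\omega$. Dilating $S$ to an orthogonal matrix shows that this form is a restriction of the form of a direct sum of maps $\ell^0(0,\omega)$ with $|\omega|=1$. It is therefore uniformly positive, which proves the claim.

Consequently $\ell[S]$ has a weight of the same form, and it reduces to $\{L_m\}$ by repeated use of Lemma 6. The same is true of its restriction $\widetilde T$ to
$$(u\otimes\text{layer }0)\oplus(v\otimes\text{layer }N).$$

Fix a rational $\sigma\in(t,1)$. Let the only nonzero blocks of $S$ be
$$S_{i+1,i}=\sigma I\quad(0\le i\le N-2),\qquad S_{N,j-1}=c_jD\quad(1\le j\le N).$$
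This is a contraction if $\sum|c_j|$ is small, and $(S^j)_{N0}=\sigma^{j-1}c_jD$.

Put $h_{jk}=\langle vv^T,\ell_{jk}uu^T\rangle$, which is symmetric in $j,k$. The terms of $\widetilde T$ with exactly one of $j,k$ equal to zero have total norm $O(\sum|c_j|)$. The remaining terms have the form (8), with
$$\pm\Phi=g(c)M_D,\qquad g(c):=\sum_{j,k\ge1}\sigma^{j+k-2}h_{jk}c_jc_k .$$
The constants $\alpha,\beta,\alpha'$ are the values of the quadratic form of $\ell_{00}$ at $uu^T$, $vu^T$, $vv^T$, so they are positive.

It remains to make $|g(c)|$ a prescribed constant with $c$ small. Multiply $\phi$ by a polynomial so that only a simple pole at $t$ remains. The Taylor coefficients of the product are eventually a nonzero multiple of $t^{-N}$. Hence every sufficiently late interval of a fixed length contains an $N$ with
$$\Big|\sum_{j+k=N}h_{jk}\Big|\ge\text{const}\cdot t^{-N}.$$
Some term satisfies $|h_{jk}|\ge\text{const}\cdot t^{-N}/N$. Here $j,k\ge1$, because the $h_{0k}$ are bounded.

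By polarization, $|g|\ge\text{const}\cdot(\sigma/t)^N/N$ at one of $e_j$, $e_k$, $e_j+e_k$. Scale this vector so that $\theta|g(c)|=1$, with $\theta$ as in Lemma 7. Then $c$ is exponentially small in $N$, so $N=O(\log s)$ suffices. Lemma 7 finishes the proof. $\square$

**LEMMA 11.** *For $n\times n$ matrices $M$ with entries in $[1,2]$, put $\Phi_M(X)=\operatorname{Diag}(M\operatorname{diag}X)$. The family $I+\gamma\Phi_M$, for suitable moderate $\gamma$ exceeding any prescribed moderate bound, reduces to $\{L_m\}$.*

*Proof.* Suppose that $T_1,T_2$ are strictly block lower triangular, with bounded norms and $O(\log s)$ layers. By (7), $I+M_{T_1}+M_{T_2}$ has a layer weight. So the restriction of its inverse to the first and last layers reduces to it. We use this twice.

First take $T_2=0$, and let $T_1=S$ have four layers, with nonzero blocks $S_{10}=S_{21}=I$, $S_{30}=D_1$, $S_{32}=D_2$. The restriction of
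$$(I+M_S)^{-1}=I-M_S+M_{S^2}-M_{S^3}$$
has the form (8), with the sign $-$ and $\Phi=M_{D_1}+M_{D_2}$. By Lemmas 7 and 10, after rescaling $D_1,D_2$, all maps $I+M_{D_1}+M_{D_2}$ with bounded $D_1,D_2$ reduce to $\{L_m\}$.

Second, let layers $0$ and $N$ be $R^n$, and let the other layers have a basis $e_{(i,j)}$, $1\le i,j\le n$. Let $T_1,T_2$ map each layer to the next as follows.

- In the first step, $T_1e_j=(2n)^{-1/2}\sum_i\sqrt{m_{ij}}\,e_{(i,j)}$ and $T_2=0$.
- In each intermediate step, $T_1=2P$ and $T_2=2(I-P)$. Here $P$ projects onto the pairs whose binary code has a specified bit equal to $1$. Every bit is used at least once.
- In the last step, $T_1e_{(i,j)}=n^{-1/2}e_i$ and $T_2=0$.

The intermediate steps erase all off-diagonal entries and multiply the diagonal by $4^{N-2}$. Only the zeroth and $N$-th powers of $M_{T_1}+M_{T_2}$ survive restriction to the end layers. So the restricted inverse has the form (8) with $\Phi=4^{N-2}(2n^2)^{-1}\Phi_M$. Apply Lemma 7 with $N=O(\log s)$. $\square$

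*Proof of Theorem 5.* Finding an inverse-polynomially approximate Nash equilibrium of a bimatrix game is PPAD-hard [2]. Let the cost matrices $R,C$ have entries in $[1,2]$. Use von Neumann's symmetrization
$$M_{(i,j),(k,l)}=\tfrac12(R_{il}+C_{kj}).$$
For a probability vector $p$, the regrets of the two players under the marginals of $p$ add up to $2\big(p^TMp-\min_a(Mp)_a\big)$.

Let $\varepsilon\le1/6$ and $\gamma\ge1/\varepsilon$. Let $X$ be the positive part of an $\varepsilon$-solution of SDLCP$(\gamma^{-1}I+\Phi_M,-I)$. Put $x=\operatorname{diag}X$ and $\xi=\operatorname{trace}X$, so that $\xi\ge\|X\|$.

Complementarity gives $\xi^2\le x^TMx\le(1+\varepsilon)\xi$. Nonnegativity of the diagonal of the negative part then gives $(Mx)_a\ge1-3\varepsilon$ for all $a$. In particular $\xi\ge1/4$. For $p=x/\xi$ we get
$$p^TMp-\min_a(Mp)_a\le4\varepsilon/\xi\le16\varepsilon .$$
Lemma 11 and a final scaling of $Q$ now prove hardness.

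For membership, let $\mathcal B=\{Y\succeq0:\|Y\|\le C_0\}$ with $C_0$ a large constant, and put
$$f(Y)=\Pi_{\mathcal B}\big(Y-L_m^{-1}(Y-Q)\big).$$
This is a Lipschitz map of a cube containing $\mathcal B$ into itself, and it can be evaluated to any precision in polynomial time. Finding an approximate fixed point of such a map is in PPAD [8], [18].

If $Y$ is approximately fixed, then $f(Y)$ solves the variational inequality on $\mathcal B$ exactly for a nearby $Q$. Testing this inequality at $0$ and using (4) shows that the norm constraint is inactive. We therefore obtain an approximate solution of SDLCP$(L_m,Q)$. $\square$

Theorems 4 and 5, together with (F1), give the dichotomy.

**COROLLARY 12.** *Let $A$ be a fixed rational matrix.*

*(a) If $A$ is positive stable, then SOLVE$(L_A)$ is polynomial when $L_A$ has the **GUS**-property, and PPAD-complete otherwise.*

*(b) If $\rho(A)<1$, then SOLVE$(S_A)$ is polynomial when (D) holds, that is, when $A$ is a limit of matrices all of whose amplified Stein transformations have the **GUS**-property. It is PPAD-complete otherwise.*

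## 5. THE STEIN THRESHOLD AND MONOTONICITY

In this section $\mathcal G$ refers to Stein transformations. Let $J=e_1e_2^T\in R^{2\times2}$. The amplifications of $S_{\theta J}$ are
$$X\mapsto X-\theta^2\begin{bmatrix}X_{22}&0\\0&0\end{bmatrix},$$
and they have the **P**-property for every $\theta$.

**THEOREM 13.** *The matrix $\theta J$ is interior to $\mathcal G$ for $0\le\theta<\sqrt2$. It lies outside the closure of $\mathcal G$ for $\theta>\sqrt2$.*

*Proof.* For $\theta<\sqrt2$, the map $S_{\theta J}$ is accretive on all $2\times2$ matrices. This condition is open and makes every amplification strictly monotone.

For the second claim, by Lemma 1 and Theorem 3, it suffices to make $S_{\theta J\otimes I}+M_G$ singular for values of $\theta$ arbitrarily close to $\sqrt2$.

Let $N$ be even, and give $\mathbb C^N$ coordinates $x=0,\dots,N-1$. Let $P$ project onto the coordinates $x<N/2$, and let $F$ be the reflection $x\mapsto N-1-x$. The vectors
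$$f_j(x)=N^{-1/2}e^{2\pi ijx/N},\qquad j=-\tfrac{N-1}2,\dots,\tfrac{N-1}2,$$
form an orthonormal basis, and $Ff_j$ is a multiple of $f_{-j}$.

Put $G=\sum q^jf_jf_j^*$ with $q>1$. Let $\Sigma$ multiply $f_jf_k^*$ by $(q^{j-k}-1)/(q^{j-k}+1)$. Then $\Sigma$ is a self-adjoint contraction that anticommutes with $W\mapsto FWF$. So
$$\Omega(W):=iPF\,\Sigma(W)\,FP$$
is a self-adjoint contraction on $\{W:W=PWP\}$.

As $q\to\infty$, the entry of $\Omega$ between $e_xe_x^T$ and $e_ye_y^T$ tends to
$$\frac2{N^2}\sum_{l=1}^{N-1}(N-l)\sin\frac{2\pi l(x+y+1)}N=\frac1N\cot\frac{\pi(x+y+1)}N .$$
As $N\to\infty$, this tends to $1/(\pi(x+y+1))$. The Hilbert matrix has norm $\pi$ [15]. Hence we can arrange $\Omega(W)=\nu W$ with $W\ne0$ and $|\nu|$ as close to $1$ as desired.

Put $\theta^2=2/|\nu|$, $B=\theta PF$ and $X=\frac12(W-\Sigma(W))$. Then $X+GXG^{-1}=W$ and $BXB^*=\pm iW$. With $B'=\pm iB$, we get $X+GXG^{-1}=BXB'^*$. Equivalently,
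$$\mathbf X+\mathbf G\mathbf X\mathbf G=\mathbf B\mathbf X\mathbf B^*,\qquad \mathbf X=\begin{bmatrix}0&X\\X^*&0\end{bmatrix},\quad \mathbf G=G\oplus G^{-1},\quad\mathbf B=B\oplus B'.$$
Now pass to real forms. Since $\mathbf B^2=0$ and $\mathbf B^*\mathbf B+\mathbf B\mathbf B^*=\theta^2I$, the real form of $\mathbf B$ is orthogonally similar to $\theta J\otimes I$. $\square$

**Remark.** Let $\theta=3/2$. Every restriction of $S_{\theta J\otimes I_m}$ is some $S_B$ with $\rho(B)\le w(\theta J)=3/4$, and so has the **P**-property. Yet the **GUS**-property fails for some $m$, and SOLVE$(S_{\theta J})$ is PPAD-complete. In particular, orthogonal congruences do not suffice in the characterization of $\mathbf P_2$ by the **P**-property of principal subtransformations in [13].

We next show that Theorem 4 reaches beyond monotone problems. The proof differentiates amplified Schatten norms in the exponent; for related uses of this idea see [5].

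**THEOREM 14.** *For all sufficiently large $d$, the interior of $\mathcal G$ contains rational $d\times d$ matrices $A$ for which $S_A$ is not monotone.*

*Proof.* Put $r=d-1$. Let $F_0=F_d=0$ and $F_i=i$ for $1\le i\le r$. Define
$$\xi_i=(F_i+F_{i-1})^{1/2},\qquad a_i^2=\frac{2F_i}{\xi_i\xi_{i+1}},$$
and let $A$ be the nilpotent weighted shift $Ae_i=a_ie_{i+1}$.

With $p_i=F_i/\xi_i^2$ and $q_i=1-p_i$, we have $a_i^4=4p_iq_{i+1}$. The arithmetic–geometric mean inequality gives, for every complex $X$,
$$\operatorname{Re}\langle X,AXA^T\rangle\le\sum_{i,j}\big(\sqrt{p_ip_j}+\sqrt{q_iq_j}\big)|x_{ij}|^2\le\|X\|^2 .$$
The $p_i$ are distinct, so equality holds exactly for multiples of $X_0=\operatorname{Diag}(\xi_i)$. In particular, $S_{\lambda A}$ is not monotone for $\lambda>1$.

We will prove (D) in a neighborhood of $A$. By the last assertion of Theorem 4, $A$ is then interior to $\mathcal G$, and rational matrices near $\lambda A$, for $\lambda$ slightly larger than $1$, prove the theorem.

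We have $X_0S_A(X_0)=\operatorname{Diag}(1,\dots,1,-r)$. So there is a diagonal congruence $\widehat L$ of $S_A$ that maps $\operatorname{Diag}(1,\dots,1,\sqrt r)$ to $\operatorname{Diag}(1,\dots,1,-\sqrt r)$. Its Cayley transform
$$C=(I-\widehat L)(I+\widehat L)^{-1}$$
has norm $1$ on $\mathbb C^{d\times d}$. The norm is attained only at multiples of $u=r^{-1/2}(I_r\oplus0)$, and $Cu=v:=e_de_d^T$.

For $0<z<1$, let $\mathcal N(z)$ be the supremum over $m$ of the norms of $C\otimes\mathrm{id}_m$ on the Schatten class of exponent $1/z$. This is bounded in $z$, and testing at $u$ gives $\mathcal N(z)\ge r^{1/2-z}$. We claim that
$$\limsup_{z\downarrow1/2}\frac{\mathcal N(z)-1}{z-1/2}\le-\log r. \tag{9}$$

For a matrix with polar decomposition $x=U|x|$, write $x^{[a]}=U|x|^a$. Given $z_k\downarrow1/2$, choose $x_k,y_k$ of Frobenius norm $1$ such that
$$g_k(z)=\big\langle y_k^{[2-2\bar z]},\,(C\otimes\mathrm{id})\,x_k^{[2z]}\big\rangle$$
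satisfies $g_k(z_k)\ge\mathcal N(z_k)-(z_k-\frac12)^2$.

The $g_k$ are analytic and uniformly bounded on $0<\operatorname{Re}z<1$, and $|g_k(\frac12)|\le1$. Hence $g_k(\frac12)\to1$. The spectral gap of $C^*C$ then gives unit matrices $w_k$ with
$$x_k-u\otimes w_k\to0,\qquad y_k-v\otimes w_k\to0 .$$

For real $z\in(0,1)$, the map $x\mapsto x^{[2z]}$ from the Frobenius unit ball to the Schatten class of exponent $1/z$ is Hölder continuous, uniformly in the dimension [19]. It follows that $g_k(z)\to r^{1/2-z}$ for real $z$. By Vitali's theorem, the convergence is locally uniform in the strip. The difference quotients of $g_k$ between $\frac12$ and $z_k$ therefore tend to $-\log r$, which proves (9).

For $G\succ0$ with eigenvalues $\gamma_i$, the map $\Sigma_G=(I-M_G)(I+M_G)^{-1}$ is the Schur multiplier with entries
$$\frac{1-\gamma_i\gamma_j}{1+\gamma_i\gamma_j}=\int_0^\infty\operatorname{sgn}(t-\gamma_i\gamma_j)\frac{dt}{(1+t)^2}.$$
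It is thus an average of triangular sign patterns. By Macaev's theorem on triangular truncation [10], its norm at exponent $4/3$ is at most an absolute constant $\kappa_0\ge1$. Its norm at exponent $2$ is at most $1$. By interpolation, its norm at exponent $1/z$ is at most $\kappa_0^{4z-2}$ for $\frac12\le z\le\frac34$.

Take $r>\kappa_0^4$. By (9), $\mathcal N(z)\kappa_0^{4z-2}<1$ for some such $z$. This inequality persists under small perturbations of $A$, with the congruence held fixed.

If $Y:=\widehat L_m(X)=-GXG$, then $X-Y=(C\otimes\mathrm{id})\Sigma_G(X-Y)$. The inequality forces $X-Y=(I+M_G)X$ to vanish, so $X=0$. Thus the determinants in (D) never vanish. They are positive for large multiples of the identity, and hence for all $G\succ0$. $\square$

## 6. CONCLUDING REMARKS

For a fixed stable matrix $A$, the complexity of the amplified Lyapunov and Stein problems is decided by the **GUS** link of (1), taken over all amplifications and up to closure. The **P**-property guarantees only that a solution exists. In the Stein case, monotonicity is more than an efficient algorithm needs.

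Several questions remain. For Stein transformations, we do not know whether every Schur stable boundary point of $\mathcal G$ belongs to $\mathcal G$. Nor do we know whether the dependence on $1/\varepsilon$ can be made logarithmic at every such point. Our proofs also make no claim about a general transformation with the **GUS**-property given as input, or about the **P**-matrix LCP. It would be interesting to extend the dichotomy to amplifications of all maps $I-\Phi$ with $\Phi$ completely positive and $\rho(\Phi)<1$; for background on such maps see [9].

## REFERENCES

1. J. Burke, S. Xu, Complexity of a noninterior path-following method for the linear complementarity problem, J. Optim. Theory Appl. 112 (2002) 53–76.
2. X. Chen, X. Deng, S.-H. Teng, Settling the complexity of computing two-player Nash equilibria, J. ACM 56 (2009), Article 14.
3. X. Chen, P. Tseng, Non-interior continuation methods for solving semidefinite complementarity problems, Math. Program. 95 (2003) 431–474.
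4. C.B. Chua, P. Yi, A continuation method for nonlinear complementarity problems over symmetric cones, SIAM J. Optim. 20 (2010) 2560–2583.
5. I. Devetak, M. Junge, C. King, M.B. Ruskai, Multiplicativity of completely bounded $p$-norms implies a new additivity result, Comm. Math. Phys. 266 (2006) 37–63.
6. E. Egerváry, On the contractive linear transformations of $n$-dimensional vector space, Acta Sci. Math. (Szeged) 15 (1954) 178–182.
7. M. E.-Nagy, L.A. Végh, Handicap reduction for linear complementarity problems, arXiv:2605.10701, 2026.
8. K. Etessami, M. Yannakakis, On the complexity of Nash equilibria and other fixed points, SIAM J. Comput. 39 (2010) 2531–2597.
9. D.E. Evans, R. Høegh-Krohn, Spectral properties of positive maps on $C^*$-algebras, J. London Math. Soc. 17 (1978) 345–355.
10. I.C. Gohberg, M.G. Krein, Theory and Applications of Volterra Operators in Hilbert Space, Amer. Math. Soc., Providence, 1970.
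11. M.S. Gowda, T. Parthasarathy, Complementarity forms of theorems of Lyapunov and Stein, and related results, Linear Algebra Appl. 320 (2000) 131–144.
12. M.S. Gowda, Y. Song, On semidefinite linear complementarity problems, Math. Program. 88 (2000) 575–587; Errata, 91 (2001) 199–200.
13. M.S. Gowda, Y. Song, G. Ravindran, On some interconnections between strict monotonicity, globally uniquely solvable, and P properties in semidefinite linear complementarity problems, Linear Algebra Appl. 370 (2003) 355–368.
14. M. Grötschel, L. Lovász, A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, Berlin, 1988.
15. G.H. Hardy, J.E. Littlewood, G. Pólya, Inequalities, Cambridge University Press, 1952.
16. C. Ickstadt, T. Theobald, E. Tsigaridas, A. Varvitsiotis, Semidefinite network games: multiplayer minimax and semidefinite complementarity problems, arXiv:2310.20333, 2023.
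17. M. Kojima, S. Shindoh, S. Hara, Interior-point methods for the monotone semidefinite linear complementarity problem in symmetric matrices, SIAM J. Optim. 7 (1997) 86–125.
18. C.H. Papadimitriou, On the complexity of the parity argument and other inefficient proofs of existence, J. Comput. System Sci. 48 (1994) 498–532.
19. É. Ricard, Hölder estimates for the noncommutative Mazur maps, Arch. Math. 104 (2015) 37–45.
20. A. Sly, Computational transition at the uniqueness threshold, Proc. 51st FOCS (2010) 287–296.
21. D. Weitz, Counting independent sets up to the tree threshold, Proc. 38th STOC (2006) 140–149.
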